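# Coding Window Thresholds for Multi-Hop Wireless Broadcasting over Two-Way Links

Claude

*Autonomous unpublished manuscript*

**Abstract.** A source broadcasts a stream to $n$ receivers, and coding is confined to blocks of $k$ packets. For a single hop, Swapna, Eryilmaz and Shroff showed that the throughput passes from zero to capacity at $k=\Theta(\ln n)$. We determine the corresponding worst-case thresholds for multi-hop networks. Links are two-way, erasure probabilities are at most a fixed $p<1$, and transmissions are scheduled centrally with free feedback. The topology and the constraints on simultaneous transmission are arbitrary. The single threshold splits into two. First, the worst-case fraction of the broadcast capacity attainable with window $k$ is $\Theta(\min\{1,k/\ln n\})$. A logarithmic window therefore secures a constant fraction of the capacity in every such network, whatever its diameter, even over the binary field. Second, the worst-case fraction is at most $1/2+o(1)$ when $k=o(n)$, and, with large fields allowed, it tends to one exactly when $k=\omega(n)$. The converse bounds hold for nonlinear codes. We extend the logarithmic guarantee to time-correlated erasures, to multicast with cooperating receivers, and to broadcast from many sources.

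## I. Introduction

Software updates, media streams and control information must often reach every node of a wireless network, including nodes far beyond the range of the source. Network coding attains the capacity of such a broadcast when arbitrarily many packets may be mixed [2], [3]. In practice the stream is cut into blocks of $k$ packets, and only packets of the same block are combined. The *coding window* $k$ determines the header length, the decoding cost, and the amount of data that a receiver must collect before using any of it.

Swapna, Eryilmaz and Shroff [1] asked how $k$ must grow with the number of receivers $n$. For one hop with independent erasures, they proved that the throughput of random linear network coding (RLNC) vanishes when $k=o(\ln n)$ and tends to capacity when $k=\omega(\ln n)$. They presented the single hop as a building block for general networks. This paper asks whether their threshold governs those networks as well.

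The single-hop argument rests on a union bound over $n$ receivers. A multi-hop network has exponentially many cuts. Its optimal transmission rates may also be circular: each of two nodes may rely on packets that the other can produce only after hearing the first. A long block resolves this by pipelining, but a block of $\ln n$ packets is too short to fill a long pipeline.

We consider networks with two-way links, erasure probabilities at most a fixed $p<1$, and central scheduling with free feedback. For this class our contributions are as follows.

- **The logarithmic threshold holds for all topologies.** In every network, window $k$ attains a fraction $\Omega\big((1-p)k/(k+\ln n)\big)$ of the capacity. The implied constant is absolute. The dependence on $k$ and $n$ is optimal in the worst case.
- **Full capacity has a second, linear threshold.** On a ring, no code with $k=o(n)$ exceeds $1/2+o(1)$ of the capacity, and no code with $k=O(n)$ approaches it. With $k=\omega(n)$ and a large field, RLNC approaches capacity uniformly over all networks.
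- **The logarithmic guarantee needs only simple coding.** A node forms new combinations only after it has decoded the block. Until then it forwards packets unchanged.

The first item is the main result. Its proof replaces an arbitrary, possibly circular, rate allocation by schedules with a definite decoding order, while increasing the average load of each node by only a constant factor. The constants are not optimized. We bound the coding window and not the end-to-end delay, which also depends on path lengths.

Section II reviews earlier work and gives an example. Section III defines the model. Section IV states and proves the main theorem. Section V contains extensions, and Section VI concludes.

## II. Related Work and Motivating Example

The single-hop problem is well understood. Yang and Shroff [4] found the limiting throughput when $k$ is proportional to $\ln n$, and Xie and Weber [5] studied the delay per packet.

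For multi-hop networks, the capacity theorems of [2], [3] let $k\to\infty$ with the network fixed. Haeupler [6] proved stopping times of the form $O(k+T)$ for RLNC gossip, where $T$ is the time to spread one message. In an asynchronous model he also showed that $n$ messages spread at a constant fraction of the min-cut rate. For general topologies these bounds call for a window of order $n$. Part (c) of our theorem is a short argument in the same spirit.

At the other extreme, $k=1$ is routing. Censor-Hillel, Ghaffari and Kuhn [7] showed that, with unit node capacities, routing attains a worst-case fraction $\Theta(1/\ln n)$ of the coding throughput. The same logarithm appears for node-weighted Steiner trees [8]. We know of no earlier result that removes this loss for all topologies with a polylogarithmic window. Chunked and batched codes [9], [10] use small batches at relays, but their precoded versions couple the batches through a long outer code. Broadcast in which nodes accumulate information and transmit after decoding is studied in [11], [12]. The factor-two coding gain on a ring is due to Fragouli, Widmer and Le Boudec [13]. We determine the order of the window that this gain needs.

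Our proof borrows three standard ideas: the duality between throughput and prices [14], charging connection costs to balls around terminals [8], [15], and the filtering used in facility location [16].

The following example shows that accumulating and decoding is not enough by itself.

**Example 1.** The source is adjacent to $2m$ hubs. For each set $A$ of $m$ hubs there is a node $t_A$, joined to each $u\in A$ through a private intermediate node $z_{A,u}$. Call $t_A$ and these intermediate nodes the *cluster* of $A$. There are no erasures. At most one hub may transmit in a slot, and there is no other constraint. The number of receivers is $n=2m+(m+1)\binom{2m}{m}\le 8^m$.

Give each hub rate $1/(2m)$ and every other node rate $1$. If a set of receivers has only hubs as outside neighbors, it is a union of clusters and so has at least $m$ such neighbors. Every cut therefore carries rate at least $1/2$, and the capacity is at least $1/2$.

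Suppose that nodes may transmit only after decoding. The first node of a cluster to decode is some $z_{A,u}$, which has heard only $u$. So every set of $m$ hubs contains one that transmits at least $k$ times, and hence at least $m+1$ hubs do. The throughput is at most $1/(m+1)=O(1/\ln n)$, however large $k$ is.

Suppose instead that each coded packet is sent by a random hub, and that $z_{A,u}$ passes it on without decoding. Then each $t_A$ sees an erasure channel with erasure probability $1/2$. As in the dependent-channel analysis of [1], all the $t_A$ decode after $O(k+\ln n)$ hub transmissions on average. They can then serve their clusters.

Thus a good scheme must choose where to gather packets, which transmissions to share, and in what order nodes decode.

## III. System Model

Let $G$ be a connected undirected graph on a node set $V$, consisting of a source $s$ and $n$ receivers. For $S\subseteq V$, let $\partial S$ be the set of nodes outside $S$ with a neighbor in $S$, and write $\partial v=\partial\{v\}$. For a vector $x$, write $x(S)=\sum_{u\in S}x_u$. Packets are vectors of equal length over a finite field $\mathbb F$.

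**Definition 1 (Network).** A transmission by $u$ is received by a random subset of $\partial u$, whose law depends only on $u$. Each neighbor receives it with probability at least $1-p$. Different transmissions are independent, but the receptions of one transmission may be arbitrarily dependent.

Interference is described by a family of sets of nodes that may transmit in the same slot. The family contains all singletons and is closed under taking subsets. The convex hull $\mathcal X$ of its indicator vectors is the set of feasible transmission rates.

Let $q_u(S)$ be the probability that some node of $S$ receives a transmission by $u$. The *broadcast capacity* is the cut-set bound, which is achievable with unbounded windows [2], [3]:

$$
C=\max_{y\in\mathcal X}\ \min_{\emptyset\ne S\subseteq V\setminus\{s\}}\ \sum_{u\in\partial S}y_u\,q_u(S). \tag{1}
$$

Let $C_0\ge C$ be the same quantity with each $q_u(S)$ replaced by $1$.

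**Definition 2 (Window-$k$ scheme).** A scheme delivers one block of $k$ packets, initially held by $s$. A controller repeatedly selects a node and a function, not necessarily linear. The node applies the function to what it holds of this block and transmits the resulting packet. The controller sees erasure outcomes and random bits, but not the data, and all nodes know what it sees. When it stops, every receiver must recover the block exactly. The *load* $N_u$ is the expected number of transmissions by $u$.

Many blocks may be in progress at once, although they are never mixed. Throughput is therefore determined by the average use of each node.

**Definition 3 (Throughput).** The throughput of a scheme is the largest $R$ with $(R/k)N\in\mathcal X$. Let $\eta(k)$ be its supremum over window-$k$ schemes and fields. The *worst-case efficiency* is

$$
\Gamma_p(n,k)=\inf\frac{\eta(k)}{C},
$$

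where the infimum is over all networks of Definition 1 with $n$ receivers.

## IV. Analysis of the Coding Window for Multi-Hop Networks

**Theorem 1.** *Fix $p\in[0,1)$. In the model of Section III, the following hold.*

*(a) For all $n\ge8$ and $k\ge1$,*

$$
\frac{1-p}{7040}\cdot\frac{k}{k+\ln 2n}\ \le\ \Gamma_p(n,k)\ \le\ \frac{5k}{\ln n}. \tag{2}
$$

*The lower bound is achieved by linear coding over any given finite field. In particular, $\Gamma_p(n,k)\to0$ if and only if $k=o(\ln n)$.*

*(b) If $k=o(n)$, then $\limsup_{n\to\infty}\Gamma_p(n,k)\le1/2$. If $k=O(n)$, then $\limsup_{n\to\infty}\Gamma_p(n,k)<1$.*

*(c) If $k=\omega(n)$, then $\lim_{n\to\infty}\Gamma_p(n,k)=1$.*

We first define plans, which are decoding orders that a logarithmic window can execute. We then construct cheap plans, analyze the ring, and prove the theorem.

### A. Plans and Their Execution

**Definition 4 (Plan).** A plan consists of an ordered list of nodes, beginning with the source, and a finite set of *outlets*. An outlet $h$ has a weight $w_h\ge0$ and a path $P_h$ from a listed node, its *feeder*, to a node called its *emitter*. The path may be a single node. Each listed node $v$ other than the source is of one of two kinds.

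- A *wired* node has a path, its *wire*, from an earlier listed node to $v$.
- A *collector* has a probability distribution $\mu_v$ on the outlets whose feeders precede $v$, with $\mu_v(h)\le w_h$. For each $h$ in its support, it has a path $Q_{v,h}$ with at least one edge from the emitter of $h$ to $v$.

The load of the plan at a node $u$ is

$$
\ell_u=\#\{\text{wires on which }u\text{ is a non-final node}\}
+\sum_{h:\,u\in P_h}w_h
+\sum_{v,h:\ u\text{ interior to }Q_{v,h}}\mu_v(h). \tag{3}
$$

An emitter is charged $w_h$ however many collectors listen to it. This is where a plan uses the broadcast nature of the medium.

**Lemma 1.** *Given a plan with at most $n$ collectors, there is a linear window-$k$ scheme, over any field, that delivers the block to all listed nodes and satisfies*

$$
N_u\le\frac{32(k+\ln2n)}{1-p}\,\ell_u\qquad\text{for every }u. \tag{4}
$$

*Proof.* To *carry* a packet along a path, each node repeats it until the next node has received it. This takes at most $1/(1-p)$ expected transmissions per hop.

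Put $\tau=8(k+\ln2n)$. An *attempt* visits the listed nodes in order. A wired node has the $k$ source packets carried along its wire. A collector tries to decode the packets delivered to it, and the attempt is abandoned if it cannot.

Once a node holds the block, each outlet $h$ that it feeds makes an independent Poisson number of *emissions*, with mean $\tau w_h$. In an emission, the feeder draws a fresh uniformly random combination of the block. The packet is carried along $P_h$, and the emitter transmits it $\lceil1/(1-p)\rceil$ times. The emission is *addressed* to each collector $v$ independently with probability $\mu_v(h)/w_h$. If it is addressed to $v$ and the second node of $Q_{v,h}$ has received it, it is carried on to $v$.

Since $k\le\tau$ and $\lceil1/(1-p)\rceil\le2/(1-p)$, an attempt uses $u$ at most $2\tau\ell_u/(1-p)$ times in expectation.

To bound the failure probability, imagine that a collector that cannot decode is handed the block for free. This changes nothing before the first failure, and it makes the schedule independent of the coding coefficients. The number of emissions addressed to $v$ is then Poisson with mean $\tau$. Each reaches $v$ with probability at least $1-p^{\lceil1/(1-p)\rceil}\ge1/2$. While the packets so delivered have rank below $k$, each new one raises the rank with probability at least $1/2$. Hence, for $Y$ Poisson with mean $\tau/4$,

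$$
\Pr(v\text{ fails})\le\Pr(Y<k)\le2^k\,\mathbb E[2^{-Y}]=2^ke^{-\tau/8}\le\frac1{2n}.
$$

An attempt therefore succeeds with probability at least $1/2$. Repeating attempts until one succeeds gives (4). ∎

### B. Constructing a Cheap Plan

Fix a price $c_u>0$ for each node, and a vector $x\ge0$ such that

$$
x(\partial S)\ge1\qquad\text{for all nonempty }S\subseteq V\setminus\{s\}. \tag{5}
$$

Taking $S=V\setminus\{s\}$ shows that $x_s\ge1$. We will find a plan that lists all of $V$ and has cost $c\cdot\ell=O(c\cdot x)$. The first step selects a cheap set of *seeds* from which decoding spreads to all other nodes.

**Lemma 2.** *There is a set $T\ni s$ with $c(T)\le2\,c\cdot x$, and an ordering of $U=V\setminus(T\cup\partial T)$, with the following property. For each $v\in U$, the neighbors of $v$ that lie outside $U$ or precede $v$ have total $x$-value at least $1/2$.*

*Proof.* Put $b_u=c_ux_u$. Start with $T=\{s\}$, and let $U$ always denote $V\setminus(T\cup\partial T)$. While some node $t$ has $b(\partial t\cap U)>c_t/2$, add it to $T$. The sets $\partial t\cap U$ used in these steps are disjoint and avoid $s$. Since $c_s\le b_s$, we get $c(T)\le2b(V)=2\,c\cdot x$.

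When the process stops, every nonempty $U'\subseteq U$ satisfies

$$
\sum_{v\in U'}b_v\,x(\partial v\cap U')=\sum_{u\in U'}x_u\,b(\partial u\cap U')\le\frac{b(U')}2.
$$

So some $v\in U'$ has $x(\partial v\cap U')\le1/2$. This also holds if $b(U')=0$, because $x$ then vanishes on $U'$. By (5), this node has $x(\partial v\setminus U')\ge1/2$. Starting from $U'=U$, repeatedly remove such a node and place it next in the ordering. ∎

It remains to deliver the block to the seeds. Attach a new leaf of price zero to each node of $T$, by a lossless link. A leaf is simulated by the node to which it is attached, so its transmissions use no resources and we ignore its load. The leaf at $s$ acts as the source.

Let $\bar x\ge0$ be any vector on $V$ such that

$$
\bar x_t\ge1\ \text{ for }t\in T,\qquad
\bar x(\partial S)\ge1\ \text{ whenever }s\notin S\text{ and }S\cap T\ne\emptyset. \tag{6}
$$

The price of a walk is the sum of the prices of its nodes, counted with multiplicity and omitting the last. Let $d(t,u)$ be the least price of a walk from a leaf $t$ to a node $u$. On the leaves, $d$ is a metric.

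Order the leaves $t_0,t_1,\dots,t_m$ by Prim's rule: $t_0$ is the leaf at $s$, and $t_j$ is a remaining leaf nearest to $\{t_0,\dots,t_{j-1}\}$. Let $\rho_j>0$ be that distance. The rule implies

$$
d(t_i,t_{i'})\ge\rho_j\qquad\text{whenever }i<j\le i'. \tag{7}
$$

**Lemma 3.** *If $i_0,i_1,\dots,i_r$ are distinct indices and $i_0$ is the smallest, then*

$$
\sum_{l=1}^r d(t_{i_{l-1}},t_{i_l})\ge\sum_{l=1}^r\rho_{i_l}.
$$

*Proof.* Fix $\theta\ge0$, and let $a_1<\dots<a_g$ be those of $i_1,\dots,i_r$ whose $\rho$-value exceeds $\theta$. Each of the $g+1$ intervals $[0,a_1),[a_1,a_2),\dots,[a_g,m]$ contains a term of the sequence. At least $g$ steps of the sequence therefore change interval, and by (7) each such step has length greater than $\theta$. Integrate over $\theta$. ∎

For each $j\ge1$ there is a random simple path $\Pi_j$ from $t_j$ to $t_0$ with

$$
\Pr(u\in\Pi_j)\le\bar x_u\qquad\text{for all }u\in V. \tag{8}
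$$

To see this, let $t$ be the seed carrying $t_j$, and let $W\subseteq V$ meet every path from $t$ to $s$. Either $t\in W$, or $W$ contains $\partial S$, where $S\not\ni s$ is the component of $t$ in $G-W$. In both cases $\bar x(W)\ge1$ by (6). The max-flow min-cut theorem with node capacities gives a unit flow, and its path decomposition gives $\Pi_j$.

For $j\ge1$ define the ball

$$
B_j=\{u:\ d(t_j,u)+c_u\le\rho_j/4\}.
$$

It contains $t_j$ and, by (7), does not contain $t_0$. Let $X_j$ be the first node of $\Pi_j$ outside $B_j$, and put $\sigma_j=\mathbb E\,d(t_j,X_j)$.

Balls of different sizes can overlap, so charging $\sigma_j$ to all of $B_j$ could count one node many times. The next lemma, which is the key step, charges each node only once.

**Lemma 4.** $\displaystyle\sum_{j=1}^m\sigma_j\le2\,c\cdot\bar x.$

*Proof.* Say that $j$ *owns* $u$ if $j$ is the largest index with $u\in B_j$. Fix $j$ and a realization of $\Pi_j$. Let $\omega$ be the total price of the nodes of $\Pi_j$ owned by $j$. We claim that

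$$
d(t_j,X_j)\le2\omega. \tag{9}
$$

Every node before $X_j$ lies in $B_j$, so its owner is at least $j$. Scan these nodes in order. On meeting a node $y$ owned by some $i>j$, let $y'$ be the last node before $X_j$ that is owned by $i$. Replace the segment from $y$ to $y'$ by a cheapest detour $y\to t_i\to y'$, and resume the scan after $y'$. Since $y,y'\in B_i$ and links are two-way, the nodes of the detour, including both ends, have total price at most $\rho_i/2$.

The result is a walk from $t_j$ to $X_j$ through leaves $t_{i_1},\dots,t_{i_r}$, whose indices are distinct and larger than $j$. Apart from $X_j$, its nodes outside the detours are owned by $j$. Its price $\Lambda$ therefore satisfies

$$
\Lambda\le\omega+\tfrac12\sum_{l=1}^r\rho_{i_l}.
$$

Lemma 3 with $i_0=j$ gives $\sum_l\rho_{i_l}\le\Lambda$. Hence $\Lambda\le2\omega$, which proves (9).

Taking expectations and using (8) gives $\sigma_j\le2\sum_{u\text{ owned by }j}c_u\bar x_u$. Each node has at most one owner, so summing over $j$ proves the lemma. ∎

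**Lemma 5.** *Under (6), there is a plan with list $t_0,\dots,t_m$ and cost at most $72\,c\cdot\bar x$.*

*Proof.* Call $u$ a *hub for $j$* if $d(t_j,u)\le\rho_j/8<c_u$. Since $X_j\notin B_j$, either $X_j$ is a hub for $j$ or $d(t_j,X_j)>\rho_j/8$.

Initially all nodes are *closed*. To *open* a node $u$ from $t_j$ is to create an outlet of weight $4\bar x_u$ whose path is a cheapest path from $t_j$ to $u$. Each node will be opened at most once. For $j=1,\dots,m$ in turn, apply the first of the following cases that holds.

1. *With probability at least $1/2$, $X_j$ is not a hub for $j$.* Wire $t_j$ from its nearest earlier leaf. The wire costs $\rho_j\le16\sigma_j$.

2. *With probability at least $1/4$, $X_j$ is a hub for $j$ that is already open.* Make $t_j$ a collector. Its distribution is the law of $X_j$ conditioned on this event, with each open node identified with its outlet. By (8), this law gives $u$ probability at most $4\bar x_u$, which is the weight of the outlet. All the feeders are earlier leaves. Use cheapest paths from the emitters to $t_j$. The interior of the path from $u$ has price $d(t_j,u)$, so these paths cost at most $4\sigma_j$ in total.

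3. *Otherwise*, $X_j$ is a closed hub for $j$ with probability at least $1/4$. By (8), the set $H_j$ of closed hubs for $j$ has $\bar x(H_j)\ge1/4$. Wire $t_j$ from its nearest earlier leaf, and open all of $H_j$ from $t_j$. The wire costs
$$
\rho_j\le4\sum_{u\in H_j}\bar x_u\rho_j\le32\sum_{u\in H_j}c_u\bar x_u.
$$

By Lemma 4, cases 1 and 2 together cost at most $16\sum_j\sigma_j\le32\,c\cdot\bar x$. The sets $H_j$ are disjoint, so the wires of case 3 cost at most $32\,c\cdot\bar x$. The outlet at $u\in H_j$ costs $4\bar x_u(d(t_j,u)+c_u)\le8c_u\bar x_u$, so all outlets cost at most $8\,c\cdot\bar x$. These three bounds sum to $72\,c\cdot\bar x$. ∎

**Proposition 1.** *For every $x$ satisfying (5) and all positive prices, there is a plan, possibly using simulated leaves, that lists all of $V$, has at most $n$ collectors, and satisfies $c\cdot\ell\le220\,c\cdot x$.*

*Proof.* Take $T$ and $U$ from Lemma 2. The vector $\bar x=x+\mathbf 1_T$ satisfies (6), and $c\cdot\bar x\le3\,c\cdot x$. Lemma 5 gives a plan for the leaves with cost at most $216\,c\cdot x$.

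Append to its list first $T$, then $\partial T$, and then $U$ in the order of Lemma 2. Wire each seed from its own leaf, at no cost. Give each $u\in V$ a further outlet whose path is the single node $u$ and whose weight is $2x_u+\mathbf 1_T(u)$. These outlets cost at most $4\,c\cdot x$.

Each node of $\partial T$ collects from the new outlet of one adjacent seed. Each $v\in U$ collects from the new outlets of its earlier neighbors, in proportion to $x$. By Lemma 2, this gives a neighbor $u$ probability at most $2x_u$. All these collection paths are single edges and add no cost.

The total cost is at most $220\,c\cdot x$. The number of collectors is at most $(|T|-1)+|V\setminus T|=n$. ∎

### C. A Lower Bound on the Ring

Consider the erasure-free cycle with nodes $0=s,1,\dots,n$. One transmission can advance a clockwise and a counterclockwise stream together. The next lemma limits how often this can happen within one block.

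**Lemma 6.** *Let $n\ge3$ and let $D$ be an integer with $0\le D\le k$. Every window-$k$ scheme on this ring satisfies*

$$
\sum_uN_u\ \ge\ \frac{(n-2)(k+D)}2-2k-\frac{D(D+1)}2. \tag{10}
$$

*Proof.* Fix the controller's random bits, so that the schedule is a fixed sequence of transmissions. A *route* to a receiver $r$ is a time-ordered sequence of transmissions in which the first is made by $s$, each later one is made by a node that received the previous one, and the last is received by $r$.

If a set of transmissions meets every route to $r$, then induction on time shows that everything $r$ receives is a function of the packets in that set. Since $r$ recovers $k$ packets, the set has at least $k$ members. By Menger's theorem there are $k$ routes to $r$, no two of which share a transmission. After loops are removed, each runs either clockwise or counterclockwise.

Now place clockwise tokens $1,\dots,k$ and counterclockwise tokens $1,\dots,k$ at the source. Whenever a node transmits, it hands on its lowest-numbered token of each kind, if it has one, in that token's direction. Clockwise tokens stop at $n$, and counterclockwise tokens stop at $1$. Let $a_r$ and $b_r$ be the numbers of clockwise and counterclockwise tokens that reach $r$.

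Consider the clockwise routes to $r$ found above. By induction on $i<r$ and on $\alpha$, clockwise token $\alpha$ leaves node $i$ no later than the $\alpha$-th of these routes to leave $i$. The same holds in the other direction. Hence $a_r+b_r\ge k$.

For $2\le i\le n-1$, node $i$ hands on $m_i=a_{i+1}+b_{i-1}\ge k-(b_{i+1}-b_{i-1})$ tokens. Since $b_r$ is nondecreasing in $r$ and lies in $[0,k]$,

$$
\sum_{i=2}^{n-1}(k-m_i)_+\le2k. \tag{11}
$$

Call a transmission by one of these nodes *double* if it moves a token of each kind, and label it by their numbers $(\alpha,\beta)$. A label occurs at most once, because the two tokens then move apart. So at most $D(D+1)/2$ doubles have $\alpha+\beta\le D+1$.

At node $i$, successive doubles increase $\alpha+\beta$ by at least $2$, and $\alpha+\beta\le m_i$. So at most $(m_i-D)_+/2$ doubles at $i$ have $\alpha+\beta\ge D+2$. The number of transmissions is therefore at least

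$$
\sum_{i=2}^{n-1}f(m_i)-\frac{D(D+1)}2,\qquad\text{where } f(z)=z-\tfrac12(z-D)_+ .
$$

The function $f$ is increasing and $1$-Lipschitz, and $f(k)=(k+D)/2$. Applying (11) and averaging over the random bits gives (10). ∎

### D. Proof of Theorem 1

*Proof of (a).* Let $y\in\mathcal X$ attain $C_0$, and put $x=y/C_0$, which satisfies (5). Consider all plans that list $V$ and have at most $n$ collectors. Let $\mathcal L\subseteq\mathbb R^V$ be the closure of the set of vectors that dominate a convex combination of their loads.

Suppose that $220x\notin\mathcal L$. Since $\mathcal L$ is closed, convex and closed upwards, there is a vector $c\ge0$ with $\inf_{\ell\in\mathcal L}c\cdot\ell>220\,c\cdot x$. This inequality survives a small increase that makes every $c_u$ positive, which contradicts Proposition 1.

Hence, for every $\delta>0$, some random choice of plan has mean load at most $220x+\delta\mathbf 1$. Draw such a plan for each block and apply Lemma 1. The resulting scheme has

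$$
N\le\frac{32(k+\ln2n)}{1-p}\,(220x+\delta\mathbf 1).
$$

The set $\mathcal X$ is convex and closed downwards, and it contains $C_0x$ and $\mathbf 1/(n+1)$. Letting $\delta\to0$ gives

$$
\eta(k)\ge\frac{1-p}{7040}\cdot\frac{k}{k+\ln2n}\,C_0 . \tag{12}
$$

Since $C_0\ge C$, the lower bound in (2) follows.

For the upper bound, take Example 1 with $m=\lfloor\log_8n\rfloor$, and attach extra receivers directly to the source until there are $n$. The capacity is still at least $1/2$. Every set of $m$ hubs must contain one that transmits, so each block needs at least $m+1$ hub transmissions. Thus $\eta(k)/C\le2k/(m+1)\le5k/\ln n$.

*Proof of (b).* Take the ring, with only one transmitter allowed per slot. The rates $y_0=2/(n+2)$ and $y_i=1/(n+2)$ for $i\ge1$ show that $C\ge2/(n+2)$. Also, a scheme has throughput $k/\sum_uN_u$.

Apply Lemma 6 with $D=\min\{k,\lfloor n/2\rfloor\}$. Since $D\le k$, it gives $2\sum_uN_u\ge nk+D(n-D)-9k$. For $n\ge10$ it follows that

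$$
\Gamma_p(n,k)\le\frac{n+2}{n-9+D(n-D)/k}.
$$

If $k=o(n)$, then $D=k$ for large $n$, and the right side tends to $1/2$. If $k\le\theta n$ for a constant $\theta\ge1$, then $D(n-D)/k\ge n/(6\theta)$, and the limit superior is at most $6\theta/(6\theta+1)$.

*Proof of (c).* Let $y$ attain (1), and put $x=y/C$. Fix $\delta\in(0,1]$, and let $\tau=(1+\delta)(k+n)$. In one attempt, the controller orders transmissions by independent Poisson clocks of rates $x_u$, run for time $\tau$. Each node sends a uniformly random combination of the packets it holds. Routes are defined as in Lemma 6, using successful receptions only.

Call the attempt *bad* if some set of fewer than $k$ transmissions meets every route to some receiver. To bound the probability of this event, fix a word of length $k+n$ in the letters *keep* and *drop*. Start with $A=\{s\}$. A *crossing* is a transmission from $A$ that is received outside $A$. At the $i$-th crossing, add its recipients to $A$ if the $i$-th letter is *keep*.

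While $A\ne V$, crossings occur at rate at least $1$, by (1). So the probability that $A\neq V$ at time $\tau$ and fewer than $k+n$ crossings have occurred is at most

$$
\Pr\big(\mathrm{Poisson}(\tau)<k+n\big)\le e^{-\delta^2(k+n)/4}.
$$

In a bad attempt, drop exactly the crossings that belong to the blocking set. Then $A$ never becomes $V$, at most $n-1$ crossings are kept, and at most $k-1$ are dropped. After padding with *drop*, the event above thus occurs for some word with fewer than $n$ letters *keep*. With $\kappa=(k+n)/n$, there are at most $(e\kappa)^n$ such words. Therefore

$$
\Pr(\text{bad})\le\exp\!\big(n\,[\ln(e\kappa)-\delta^2\kappa/4]\big).
$$

When $k=\omega(n)$, this tends to zero uniformly over networks.

If the attempt is not bad, Menger's theorem gives $k$ disjoint routes to each receiver. We now use the argument of Ho et al. [17]. The determinant of the coefficient vectors at the ends of these routes is a polynomial in the local coding coefficients. It is nonzero, because the coefficients can be set to forward one source packet along each route. Its degree is at most $k\nu$, where $\nu$ is the number of transmissions. By the Schwartz–Zippel lemma, the probability that the attempt is not bad and yet some receiver fails is at most $nk\,\mathbb E[\nu]/|\mathbb F|$.

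For large $n$ and a large enough field, an attempt thus succeeds with probability at least $1/(1+\delta)$. Repeating until success gives $N\le(1+\delta)\tau x$, so

$$
\frac{\eta(k)}{C}\ge\frac{k}{(1+\delta)^2(k+n)} .
$$

Since $\delta$ is arbitrary and $\eta(k)\le C$, part (c) follows. ∎

## V. Extensions

We give three extensions of the logarithmic guarantee. Links remain two-way, and scheduling remains central with free feedback.

### A. Time-Correlated Erasures

Suppose that the channel process is independent of the scheme's random choices. Suppose also that, conditionally on the whole past, each neighbor receives each transmission with probability at least $1-p$. The proof of Lemma 1 uses only this conditional bound, and the plans do not depend on the channel. So (4) and (12) remain valid, and $C_0$ is still an upper bound on the capacity.

This covers the two-state Markov channel of [1], placed independently on each link. If $\alpha<1$ is the probability of moving from ON to OFF and $\beta>0$ is the probability of the reverse move, one may take $p=\max\{\alpha,1-\beta\}$.

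### B. Multicast with Cooperating Receivers

Suppose that only a nonempty set $\mathcal R\subseteq V\setminus\{s\}$ wants the stream, and that the other nodes are relays. If the receivers can themselves transmit at the session rate, the required window does not depend on the number of relays.

**Theorem 2.** *Suppose that $y\in\mathcal X$ and $R>0$ satisfy $y(\partial S)\ge R$ for every $S\not\ni s$ that meets $\mathcal R$, and $y_t\ge R$ for every $t\in\mathcal R$. Then window-$k$ schemes can deliver the stream to $\mathcal R$ at every rate below*

$$
\frac{1-p}{2304}\cdot\frac{k}{k+\ln(2|\mathcal R|)}\,R,
$$

*with relays that only forward packets unchanged.*

*Proof.* The vector $\bar x=y/R$ satisfies (6) with $T=\mathcal R\cup\{s\}$. For all positive prices, Lemma 5 gives a plan with cost at most $72\,c\cdot\bar x$ and at most $|\mathcal R|$ collectors. All its listed nodes are simulated by members of $T$, so no relay codes. Apply Lemma 1 and the separation argument of Theorem 1(a). ∎

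### C. Broadcast from Many Sources

Suppose that every node $i$ has a stream of rate $\lambda_i$ that all nodes want. Any code, even one that mixes the streams without restriction, needs a vector $y\in\mathcal X$ with

$$
y(\partial S)\ge\lambda(V\setminus S)\qquad\text{for all nonempty }S\subsetneq V. \tag{13}
$$

**Theorem 3.** *If (13) holds, then the streams can be broadcast at rates $\theta\lambda_i$, where $\theta=\Omega\big((1-p)k/(k+\ln n)\big)$ with an absolute implied constant. Coding is confined to blocks of $k$ packets, which may come from different sources.*

*Proof.* Divide $y$ and $\lambda$ by $\lambda(V)$, and call the rescaled rate vector $x$. Taking $S=V\setminus\{i\}$ in (13) gives $x_i\ge\lambda_i$. Given positive prices, let $r$ be a cheapest node, so that $c_r\le c\cdot\lambda\le c\cdot x$.

By (13) and the max-flow min-cut theorem, the supplies $\lambda_i$ can be routed to $r$ simultaneously within the node capacities $x$. This costs at most $c\cdot x$ per packet, before the factor $1/(1-p)$ for retransmissions. Node $r$ groups the packets into blocks and acts as their source.

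The vector $2x+\mathbf 1_{\{r\}}$ has price at most $3\,c\cdot x$, and it satisfies (5) with source $r$. This is immediate if $r\in\partial S$. Otherwise $S'=V\setminus(S\cup\partial S)$ contains $r$, and $\partial S'\subseteq\partial S$. Hence

$$
2x(\partial S)\ge x(\partial S)+x(\partial S')\ge\lambda(V\setminus S)+\lambda(S)=1 .
$$

By Proposition 1, the routing and a plan with source $r$ together cost at most $661\,c\cdot x$. Apply the separation argument to these combined loads, and execute the plans by Lemma 1. ∎

## VI. Conclusion

For centrally scheduled multi-hop broadcast over two-way links with erasure probabilities bounded away from one, the worst-case efficiency has two thresholds. A window of order $\ln n$ is necessary and sufficient for a constant fraction of the capacity, as it is for a single hop. A window growing faster than $n$ is necessary and, over large fields, sufficient to approach the capacity itself. Between these scales, enlarging the window improves the worst case by only a constant factor.

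Two questions remain open. The first is the exact efficiency when $\ln n\ll k\ll n$, which we have placed between a positive constant and $1/2$. The second is whether the logarithmic guarantee survives one-way links, or erasure probabilities that tend to one. Our proof does not cover these cases: Lemmas 4 and 5 reverse paths, and Lemma 1 loses a factor $1-p$.
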